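\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Len}{\mathbf{L}}
\newcommand{\Str}{\mathbf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\lel}{<^{\log}}
\newcommand{\eps}{\varepsilon}

\title{A Coding Theorem for Individual Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits, qubits and ebits are needed to send an $n$ qubit part of an individual pure state, known to the sender, to an algorithmic receiver with no side information. The state need not be computable or come from a memoryless source, and the protocol may be interactive with free classical feedback. The achievable costs are given by three inequalities on a two-part code. The characterization holds up to logarithmic terms and a small additive change in the error, with a further factor of 4 in the error if a reference system is present. The converse rests on an EL Theorem for the tests that a quantum state passes, in which a margin in the acceptance probability removes the need for a halting information term. When the whole state is sent, the costs are governed by one nonincreasing function. Every such function ending at $n$ occurs, to logarithmic precision, for a state that is non-exotic relative to that function.
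\end{abstract}

\section{Introduction}

Coding theorems in quantum information theory are usually statements about sources. Schumacher's theorem \cite{Sch95} gives the number of qubits per signal needed for a memoryless source, and the trade-off between bits, qubits and ebits for memoryless ensembles was found in \cite{AH03}. Algorithmic Information Theory (AIT) is about individual objects. The cost of sending one string $x$ to a computer is its Kolmogorov complexity $\K(x)$, whatever produced $x$. This paper asks the corresponding question for one quantum state.

G\'acs \cite{Gac01} suggested that quantum description complexity might help in understanding the coding tasks of quantum information theory. Epstein \cite{Eps23} approached this through the EL Theorem \cite{Lev16,Eps19}, by which a set of large algorithmic probability has a simple member unless it is exotic, meaning that it has high mutual information with the halting sequence. He proved that a non-exotic projection of large rank has a simple state in its image, and applied this to the projections used in Schumacher compression. This gives a property of certain codes. It leaves open what the best code for a given state is.

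We answer that question. Alice knows a pure state $\psi$ of three systems $R,A,B$. She holds $A$ and $B$ and must hand the $n$ qubits of $B$ to Bob, who is a fixed algorithm with no side information. She may send $c$ bits and $q$ qubits. He may send $e$ qubits, which covers the use of $e$ ebits, and any number of bits. The task includes compression of a source, remote state preparation and state splitting.

\medskip
\noindent\textbf{Claim} (Theorem \ref{thr:code}, informally). \textit{The task is possible if and only if there is a density matrix $\sigma$ on $B$, with algebraic entries, such that}
\[
\log\rank\sigma\le q+e,\qquad \K(\sigma)+\log\rank\sigma\le c+q+e,\qquad \K(\sigma)+\Len(\psi|\sigma)\le c+2q .
\]
\textit{Each direction costs $O(\log((n+c+q+e)/\delta))$ extra communication and adds $\delta$ to the error. If $R$ is nontrivial, the ``if'' direction also multiplies the error by 4.}
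\medskip

Here $\Len(\psi|\sigma)$ is an explicit log-likelihood, defined in Section \ref{sec:prot}. Thus every protocol, with any number of rounds, is matched by one in which Alice names a model $\sigma$ and then codes the state against it. Exotic and uncomputable states are not excepted.

The difficulty is the converse. A protocol that uses entanglement or feedback gives Bob a random model, and a typical one can be far more complex than Alice's message. All one knows is that the good models have large total algorithmic probability. This calls for an EL Theorem, but a halting information term gives no useful bound for an arbitrary $\psi$. Theorem \ref{thr:el} shows that when the set consists of the tests passed by an $n$ qubit state, and a constant margin is allowed, that term can be replaced by $\log n$. A change of state then puts the good models in this form.

Section \ref{sec:comp} gives the consequences for compression. Without entanglement, projecting onto a simple subspace is optimal for every individual source, up to logarithmic terms and a doubling of the error. When $B$ is the whole state, the three inequalities reduce to a quantum form of Kolmogorov's structure function, and Theorem \ref{thr:shape} describes its possible shapes.

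\section{Related Work}

Complexities of individual quantum states were defined in \cite{Vit00,BDL01,Gac01}. Each assigns a single number to a state, and none treats entanglement as a resource. In \cite{Ben06}, qubit complexity is related to the entropy rate of an ergodic source. Two-part codes for individual strings are the subject of algorithmic statistics \cite{GTV01,VV04}. The possible shapes of the classical structure function were found in \cite{VV04}, along with a lemma saying that an $n$ bit string with many descriptions has a simple one. Theorem \ref{thr:el} is a weighted quantum form of that lemma. It does not remove the halting term from the theorem of \cite{Eps23}, which concerns the states inside one projection.

For memoryless ensembles, bits were traded against qubits in \cite{HJW02} and against ebits in \cite{BHLSW05}. Superdense coding of states is due to \cite{HHL04}. The closest work to ours is \cite{AH03}, which combines all three resources for memoryless ensembles of bipartite states, with one-way communication and average error. Universal protocols for large permutation-closed classes of sources are given in \cite{BL26}.

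In the one-shot setting, the communication cost with free entanglement is characterized in \cite{BCR11} for splitting a state known to both parties, and in \cite{BNR18} for remote state preparation. Bounds for hybrid classical and quantum sources are in \cite{WNH20}. Entanglement costs for particular families of mixed states are studied in \cite{BN20,KL26}. We know of no earlier characterization of all three costs for individual states or for arbitrary sets of states.

Our proofs borrow the following ideas.
\begin{itemize}
\item Theorem \ref{thr:el} combines the learnability of quantum states \cite{Aar07,ACHKN18}, double sampling \cite{HW87}, and the cutting of an enumeration into dyadic blocks \cite{GTV01}.
\item The converse in Theorem \ref{thr:code} starts from a decomposition of protocols that is standard in communication complexity \cite{Kre95}.
\item The direct part uses decoupling \cite{ADHW09,DBWR14} and slices a spectrum as in \cite{BCR11}.
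\item Random subspaces, which we use for Theorem \ref{thr:shape}, served as incompressible objects in \cite{JRS03,BN20}.
\end{itemize}

\section{Conventions}

Logarithms are to base 2. Prefix complexity is $\K$, algorithmic probability is $\m$, and $\m(D)=\sum_{x\in D}\m(x)$. The information that the halting sequence $\ch$ has about $x$ is $\I(x;\ch)=\K(x)-\K(x|\ch)$. A fixed computable function increases it by at most $O(1)$; see \cite[Lemma 2]{Eps23}. We write $\lel f$ for $<f+O(\log(f+2))$. A statement is relativized to a string if the universal machine has that string as an auxiliary input.

Hilbert spaces are finite dimensional. As in \cite{Gac01}, a vector or matrix is \emph{elementary} if its entries are algebraic numbers. Elementary objects are coded as strings, and their spectral decompositions are computable. By Tarski's theorem, first-order statements about the reals with algebraic parameters are decidable, and true existential statements of this kind have algebraic witnesses.

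For Hermitian $X$, the positive part is $X_+$ and the spectral projection onto eigenvalues at least $t$ is $[X\ge t]$. A \emph{test} is a matrix $M$ with $0\le M\le 1$. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The marginal of a pure state $\psi$ on a system $A$ is $\psi_A$. Fidelity is $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$, and $F(\rho,\rho')\ge1-\|\rho-\rho'\|_1$. The purified distance $\sqrt{1-F}$ is a metric that no channel increases.

\section{Quantum Tests}

Fix $n\ge1$, rationals $\theta,\gamma\in(0,1]$, and a partial computable map $x\mapsto M_x$ from strings to elementary tests on $n$ qubits. This section is relativized to $(n,\theta,\gamma)$ and a program for the map. For a density matrix $\rho$, let
\[
D_\theta(\rho)=\{x:\Tr\rho M_x\ge\theta\},\qquad\text{and put}\qquad d=\lceil 16n/(\theta\gamma^2)\rceil .
\]

\begin{lmm}\label{lmm:pattern}
For any $n$ qubit tests $N_1,\dots,N_T$ there is a family of at most $(T+1)^d$ subsets of $\{1,\dots,T\}$ that contains, for every density matrix $\rho$, a set $S$ with
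\[
\{t:\Tr\rho N_t\ge\theta\}\subseteq S\subseteq\{t:\Tr\rho N_t\ge(1-\gamma)\theta\}.
\]
\end{lmm}

\begin{proof}
Let $\eta=\gamma/4$. Each $J\subseteq\{1,\dots,T\}$ defines a set $S_J$ as follows. Keep a Hermitian matrix $H$, initially 0, and let $\sigma=e^H/\Tr e^H$. For $t=1,\dots,T$, guess ``in'' if $\Tr\sigma N_t\ge(1-\gamma/2)\theta$ and ``out'' otherwise. If $t\notin J$, the guess decides whether $t\in S_J$. If $t\in J$, the guess is reversed and $H$ is updated: add $\eta N_t$ if the guess was ``out'', and subtract $\eta N_t$ if it was ``in''.

Given $\rho$, put $t$ in $J$ exactly when the guess would violate one of the two inclusions. Then $S_J$ satisfies both. The relative entropy $\Tr\rho(\ln\rho-\ln\sigma)$ is nonnegative and starts at most $n$. By the Golden--Thompson inequality and $e^{\pm\eta N_t}\le1+(\pm\eta+\eta^2)N_t$, an update changes it by at most
\[
\mp\eta\Tr\rho N_t+(\pm\eta+\eta^2)\Tr\sigma N_t\le-\eta\gamma\theta/2+\eta^2\theta=-\theta\gamma^2/16 .
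\]
So $|J|\le d$, and the sets $S_J$ with $|J|\le d$ form the family.
\end{proof}

\begin{lmm}\label{lmm:net}
Let $Q$ be a rational probability measure on finitely many strings in the domain of the map, and let $\kappa\in(0,1]$ be rational. From $Q$ and $\kappa$ one can compute a set of $O((d/\kappa)\log(d/\kappa))$ strings that meets $D_{(1-\gamma)\theta}(\rho)$ for every $\rho$ with $Q(D_\theta(\rho))\ge\kappa$.
\end{lmm}

\begin{proof}
Draw two independent samples of size $T\ge8/\kappa$ from $Q$. Let $p$ be the probability that the first sample fails for some $\rho$. Given such a sample and such a $\rho$, Chebyshev's inequality shows that with probability at least $1/2$ the second sample has at least $\kappa T/2$ entries in $D_\theta(\rho)$.

The same samples can be generated by drawing $T$ pairs and tossing a coin for each pair to decide which entry goes to the first sample. Apply Lemma \ref{lmm:pattern} to the $2T$ tests before the coins are tossed. In the event above, some set of the family has at least $\kappa T/2$ elements, all sent to the second sample. For a fixed set this has probability at most $2^{-\kappa T/2}$. Thus $p\le2(2T+1)^d2^{-\kappa T/2}$, which is less than 1 for some $T=O((d/\kappa)\log(d/\kappa))$. A suitable subset of the support of $Q$ is found by search, using Tarski's theorem.
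\end{proof}

\begin{thr}[EL Theorem for Tests]\label{thr:el}
For every $n$ qubit density matrix $\rho$ with $D_\theta(\rho)\ne\emptyset$,
\[
\min\{\K(x):x\in D_{(1-\gamma)\theta}(\rho)\}\lel-\log\m(D_\theta(\rho))+\log\frac{n}{\theta\gamma^2}.
\]
\end{thr}

\begin{proof}
Let $k=\lceil-\log\m(D_\theta(\rho))\rceil$. Enumerate the halting programs whose output is in the domain of the map. For a program of length $\ell$, lay down an interval of length $2^{-\ell}$ labelled by its output. Placed side by side from 0, these intervals fill some $[0,\omega)$ with $\omega\le1$.

Let $\omega'$ be the largest multiple of $2^{-k-1}$ strictly below $\omega$. Labels in $D_\theta(\rho)$ occupy measure at least $2^{-k-1}$ of $[0,\omega')$, which is a disjoint union of at most $k+1$ dyadic intervals. So in one of them, of length $2^{-l}$ with $l\le k+1$, these labels have relative measure at least $\kappa=2^{l-k-1}/(k+1)$.

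Let $Q$ be the distribution of labels on this dyadic interval. Its right end is below $\omega$, so the enumeration covers it in finite time. Hence $\K(Q,\kappa)\le l+O(\log(k+2))$. The set given by Lemma \ref{lmm:net} contains some $x\in D_{(1-\gamma)\theta}(\rho)$, and
\[
\K(x)\le l+\log(d/\kappa)+O(\log(k+\log d))\lel k+\log d.\qedhere
\]
\end{proof}

The last term of Theorem \ref{thr:el} is the right one in all three parameters.

\begin{prp}
Let $\theta\le1/2$ be a power of 2, let $\gamma\le1/4$, and let $n\ge C\log(1/(\theta\gamma))$ for a large constant $C$. There are a map $x\mapsto M_x$ and a state $\rho$ such that $\m(D_\theta(\rho))=\Omega(1)$, while every $x\in D_{(1-\gamma)\theta}(\rho)$ has $\K(x)\ge\log(n/(\theta\gamma^2))-O(1)$.
\end{prp}

\begin{proof}
Let $r=\lfloor1/(12\gamma^2)\rfloor$, and let $\xi_1,\dots,\xi_r$ be 4-wise independent signs computed from a uniform seed $\omega$ of $O(\log(r+1))$ bits. The fourth moment method \cite{Ber97} gives $\E|\sum_sc_s\xi_s|\ge\|c\|/\sqrt3$ for real $c$. Every $y\in\{0,-2\gamma\}^r$ has $\|y\|\le1/\sqrt3$. By the Hahn--Banach theorem there is therefore a function $f(\omega)\in[-1,1]$ with $\E f\xi_s=y_s$ for all $s$.

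Let $\rho$ be a diagonal state that holds $\omega$, an independent uniform $u\in\{1,\dots,1/(2\theta)\}$, and signs $b_1,\dots,b_{\lfloor n/2\rfloor}$ with $\E[b_i|\omega,u]=f_{u,i}(\omega)$. The test indexed by $(u',i,s)$ accepts if $u=u'$ and $b_i=\xi_s(\omega)$. There are $Z=\Theta(n/(\theta\gamma^2))$ tests. By choosing the functions $f_{u,i}$ we can give each test, separately, acceptance probability $\theta$ or $(1-2\gamma)\theta$. Give probability $\theta$ exactly to the indices of complexity at least $\log Z-1$. These are at least half of all indices, and each index has algorithmic probability $\Omega(1/Z)$.
\end{proof}

\section{Quantum Protocols}\label{sec:prot}

Let $\psi$ be a unit vector in $R\otimes A\otimes B$, where $B$ consists of $n$ qubits and the dimensions of $R$ and $A$ are arbitrary. Alice starts with $A$ and $B$. Nobody acts on $R$.

A \emph{receiver}, Bob, is a classical algorithm with input $n$ that controls a quantum register, initially empty. He can apply an elementary instrument and read its outcome. Such an instrument is a finite list of elementary matrices $E_o$, possibly rectangular, with $\sum_oE_o^*E_o=1$. He can also request a bit or a qubit from Alice, or send her one. When he halts he names $n$ of his qubits as $B$, and Alice names one of her registers as $A$. Alice may follow any quantum strategy. It can depend on $\psi$ and need not be computable.

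\begin{dff}[Cost]
The state $\psi$ can be sent at cost $(c,q,e)$ with error $\eps$ if Alice has a strategy with the following two properties. With probability one, Bob halts after receiving at most $c$ bits and $q$ qubits and sending at most $e$ qubits. The final state of $RAB$ has fidelity at least $1-\eps$ with $\psi$.
\end{dff}

Bits sent by Bob are free, so shared randomness is free too. Bob creates an ebit by sending one qubit, so $e$ accounts for the entanglement used.

A \emph{model} is an elementary density matrix $\sigma$ on $B$. Choose eigenbases $\ket a$, $\ket r$, $\ket b$ of $\psi_A$, $\psi_R$, $\sigma$, with eigenvalues $x_a$, $y_r$, $z_b$. We may assume that every $y_r$ is positive.

\begin{dff}[Code Length]
Let $\Pi_\lambda$ project onto the span of the vectors $\ket{r,a,b}$ with $x_a\le2^\lambda y_rz_b$. Then $\Len^\eps(\psi|\sigma)$ is the least integer $\lambda$ with $\|\Pi_\lambda\psi\|^2\ge1-\eps$, and is infinite if there is none.
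\end{dff}

Thus $\Len^\eps$ is a quantile of $\log(x_a/(y_rz_b))$ when $\psi$ is measured in the three bases. This is the log-likelihood ratio of Nussbaum and Szko{\l}a \cite{NS09} for $\psi_{RB}$ against $\psi_R\otimes\sigma$. Its mean is the mutual information of $R$ and $B$ plus the relative entropy of $\psi_B$ to $\sigma$. Write $\psi=\sum_a\sqrt{x_a}\ket a\ket{w_a}$, summing over $x_a>0$, with $w_a$ orthonormal in $R\otimes B$. Then
\begin{equation}\label{eq:low}
\|\Pi_\lambda\psi\|^2\le2^\lambda\sum_{r,b}y_rz_b\sum_a|\braket{r,b|w_a}|^2\le2^\lambda .
\end{equation}

We say that $\sigma$ \emph{fits} $\psi$ at $(c,q,e)$ with error $\eps$ if
\begin{equation}\label{eq:fit}
\log\rank\sigma\le q+e,\quad\ \K(\sigma)+\log\rank\sigma\le c+q+e,\quad\ \K(\sigma)+\Len^\eps(\psi|\sigma)\le c+2q .
\end{equation}

\begin{thr}[Coding Theorem]\label{thr:code}
Let $c,q,e\ge0$ be integers, $0<\delta\le1/2$ and $0\le\eps<1-\delta$. The following hold for every $\psi$, with $\Delta=O(\log((n+c+q+e)/\delta))$ and an implied constant that depends only on the receiver.
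\begin{enumerate}
\item[(a)] For every receiver, if $\psi$ can be sent at cost $(c,q,e)$ with error $\eps$, then some model fits $\psi$ at $(c+\Delta,q,e)$ with error $\eps+\delta$.
\item[(b)] There is one fixed receiver such that, if some model fits $\psi$ at $(c,q,e)$ with error $\eps$, then $\psi$ can be sent at cost $(c,q+\Delta,e)$ with error $4\eps+\delta$. If $R$ is trivial, the error is $\eps+\delta$.
\end{enumerate}
\end{thr}

\subsection{From Protocols to Models}

\begin{proof}[Proof of Theorem \ref{thr:code}(a)]
We may assume that $\delta$ is a power of 2. Put $F=1-\eps$ and $\eta=\delta/4$, so $F>4\eta$.

\emph{Step 1: Bob defines a weighted list of models.} Let Bob measure all his qubits other than $B$ before halting. A \emph{record} $t$ lists the bits he received and his instrument outcomes in a halting run within the budget $(c,q,e)$. The records can be enumerated from $(n,c,q,e)$.

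Fix a record. Treat the qubits that Bob will receive as present from the start, and set aside the qubits he sends. The product of his instrument matrices is then an elementary map
\[
W_t:\mathrm{In}\to B\otimes\mathrm{Back},\qquad\dim\mathrm{In}\le2^q,\quad\dim\mathrm{Back}\le2^e .
\]
Let $u$ and $v$ run over the standard bases of In and Back. Let $G_t$ be the matrix whose column $(u,v)$ is $\bra vW_t\ket u\in B$. Put
\[
s_t=\Tr G_tG_t^*,\qquad\sigma_t=G_tG_t^*/s_t,\qquad\nu_t=2^{-c-q}s_t ,
\]
ignoring records with $s_t=0$, which never occur. Then $\rank\sigma_t\le2^{q+e}$.

If Bob's requests are answered with uniform bits and maximally mixed qubits, record $t$ occurs with probability at least $\nu_t$. So $\sum_t\nu_t\le1$, and $\m(t|n,c,q,e)=\Omega(\nu_t)$. Nothing so far depends on $\psi$ or on Alice.

\emph{Step 2: two bounds on Alice.} Purify Alice's strategy, keeping all her private data in a register $J$. The record determines the classical messages in both directions. Treating her transmitted qubits in the same way as Bob's, her action on record $t$ is a contraction
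\[
V_t:(A\otimes B)\otimes\mathrm{Back}\to\mathrm{In}\otimes A\otimes J .
\]
Inserting a resolution of the identity on each transmitted qubit shows that the unnormalized final state is $\Psi_t=\sum_{u,v}(\bra uV_t\ket v\psi)\otimes\bra vW_t\ket u$. Let $p_t=\|\Psi_t\|^2$ and $f_t=\|(\bra\psi\otimes1_J)\Psi_t\|^2$. Then $f_t\le p_t$, $\sum_tp_t\le1$ and $\sum_tf_t\ge F$.

Choose a unit vector $\chi\in J$ such that $\phi_t=(1\otimes\bra\chi)\Psi_t$ has $|\braket{\psi|\phi_t}|^2=f_t$. Note that $\|\phi_t\|^2\le p_t$. Write $\psi=\sum_r\sqrt{y_r}\ket r\ket{\zeta_r}$ with $\zeta_r$ orthonormal. Then
\[
\phi_t=\sum_{r,a}\sqrt{y_r}\,\ket{r,a}\otimes G_t\alpha_{r,a},\qquad\text{where}\quad\alpha_{r,a}(u,v)=\bra{u,a,\chi}V_t\ket{\zeta_r,v}.
\]
The columns and the rows of a contraction have norm at most 1. Summing over $v$ in the first case and over $u$ in the second gives
\begin{equation}\label{eq:rows}
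\sum_a\|\alpha_{r,a}\|^2\le2^e\ \text{ for each }r,\qquad\sum_r\|\alpha_{r,a}\|^2\le2^q\ \text{ for each }a .
\end{equation}
In particular $f_t\le\|\phi_t\|^2\le2^es_t=2^{c+q+e}\nu_t$.

\emph{Step 3: the good models have large weight.} The records with $f_t\ge(F-\eta)p_t$ have total probability at least $\eta$. Discard from them those with $p_t<\eta\nu_t/2$, which have total probability at most $\eta/2$. Each remaining record satisfies
\[
\eta/2\le p_t/\nu_t\le2^{c+q+e}/\eta .
\]
So $\lfloor\log(p_t/\nu_t)\rfloor$ takes at most $H=c+q+e+2\log(1/\eta)+2$ values on them. For some value $k$, the set $\mathcal G$ of remaining records with that value has probability at least $\eta/(2H)$. Therefore
\begin{equation}\label{eq:weight}
\sum_{t\in\mathcal G}\nu_t\ge2^{-k}\frac{\eta}{4H},\qquad\text{and}\qquad s_t\le2^{c+q-k}p_t\ \text{ for }t\in\mathcal G .
\end{equation}
Define $g$ by $2^{-g}=\eta^2/8$, and put
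\[
j=c+q+e-k+g,\qquad\lambda=c+2q-k+g,\qquad\tau_{r,a}=\max\{2^{-j},\,2^{-\lambda}x_a/y_r\}.
\]
Here $0<j\le c+q+e+O(\log(1/\delta))$.

Fix $t\in\mathcal G$ and let $\Gamma=\sum_{r,a}\ket{r,a}\bra{r,a}\otimes[\sigma_t\ge\tau_{r,a}]$. For any $\alpha$ and $\tau$, the component of $G_t\alpha$ outside the image of $[\sigma_t\ge\tau]$ has squared norm at most $s_t\tau\|\alpha\|^2$. By \eqref{eq:rows} and \eqref{eq:weight},
\[
\|(1-\Gamma)\phi_t\|^2\le s_t\sum_{r,a}(2^{-j}y_r+2^{-\lambda}x_a)\|\alpha_{r,a}\|^2\le s_t(2^{e-j}+2^{q-\lambda})\le\eta^2p_t/4 .
\]
Hence $\sqrt{f_t}\le(\|\Gamma\psi\|+\eta/2)\sqrt{p_t}$, and so
\begin{equation}\label{eq:pass}
\|\Gamma\psi\|^2\ge f_t/p_t-\eta\ge F-2\eta .
\end{equation}

\emph{Step 4: one good model is simple.} Theorem \ref{thr:el} does not apply to $\Gamma$, which depends on $\psi$ and acts on a space of unbounded dimension. We move that dependence into the state. Let $m(r,a)$ be the least $m\in\{-1,0,\dots,j\}$ with $2^{-m}\le\tau_{r,a}$. For $z\in[0,1]$,
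\begin{equation}\label{eq:round}
z\ge\tau_{r,a}\ \Longrightarrow\ z\ge2^{-m(r,a)}\ \Longrightarrow\ z\ge2^{-j}\text{ and }x_a\le2^{\lambda+1}y_rz .
\end{equation}
Let $\psi_{r,a}=(\bra{r,a}\otimes1)\psi\in B$. On $n+\lceil\log(j+2)\rceil$ qubits, define a state and tests by
\[
\rho=\sum_{r,a}\ket{m(r,a)}\bra{m(r,a)}\otimes\psi_{r,a}\psi_{r,a}^*,\qquad M_t=\sum_{m=-1}^j\ket m\bra m\otimes[\sigma_t\ge2^{-m}] .
\]
The map $t\mapsto M_t$ is partial computable from $(n,c,q,e,j)$. By \eqref{eq:pass} and \eqref{eq:round}, $\Tr\rho M_t\ge F-2\eta$ for all $t\in\mathcal G$.

Apply Theorem \ref{thr:el} with $\theta=\eta(\lfloor F/\eta\rfloor-2)\ge2\eta$ and $\gamma=\eta$. All the parameters can be described in $O(\log((n+c+q+e)/\delta))$ bits. By \eqref{eq:weight} there is a record $t$, not necessarily in $\mathcal G$, with
\[
\K(t)\le k+O(\log((n+c+q+e)/\delta)),\qquad\Tr\rho M_t\ge\theta-\eta\ge F-\delta>0 .
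\]
Let $\sigma$ be $\sigma_t[\sigma_t\ge2^{-j}]$ divided by its trace. The division does not decrease any retained eigenvalue, so \eqref{eq:round} gives $\Len^{\eps+\delta}(\psi|\sigma)\le\lambda+1$. Also $\log\rank\sigma\le\min\{j,q+e\}$, and $\K(\sigma)$ obeys the same bound as $\K(t)$. Since $k+j=c+q+e+g$ and $k+\lambda=c+2q+g$, the model $\sigma$ fits $\psi$ as claimed.
\end{proof}

\subsection{From Models to Protocols}

We use the following form of the decoupling theorem. Its proof involves only second moments of the Haar measure, so it holds for the Clifford group, whose members can be taken to be elementary.

\begin{lmm}[\cite{ADHW09,DBWR14}]\label{lmm:dec}
Let $Y$ and $Q$ be registers of qubits, let $X\ge0$ act on $R\otimes Y\otimes Q$, and let $\beta$ be an invertible density matrix on $R$. For a uniformly random Clifford unitary $U$ on $Y\otimes Q$,
\[
\E\left\|\Tr_QUXU^*-X_R\otimes\frac{1_Y}{\dim Y}\right\|_1\le\sqrt{\frac{\dim Y}{\dim Q}}\ \bigl\|\beta^{-1/4}X\beta^{-1/4}\bigr\|_2 .
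\]
\end{lmm}

\begin{proof}[Proof of Theorem \ref{thr:code}(b)]
Let $\sigma$ fit $\psi$. Put $i=\K(\sigma)$, $j=\lceil\log\rank\sigma\rceil$, $\lambda=\Len^\eps(\psi|\sigma)$ and $\phi=\Pi_\lambda\psi$. By \eqref{eq:low}, $2^\lambda\ge\|\phi\|^2\ge1-\eps\ge\delta$. Let
\[
g=\bigl\lceil\log(25\,\delta^{-5/2}\sqrt{2n})\bigr\rceil,\qquad h=\min\bigl\{j,\ \max\{\lceil\lambda/2\rceil+g,\ j-e\}\bigr\},
\]
so $0\le h\le j$. We first give a protocol in which Alice sends $i$ bits and $h$ qubits, apart from $\Delta$ further qubits, and Bob sends $j-h$ qubits.

\emph{The code.} Order the eigenvectors of $\sigma$ by decreasing eigenvalue. Block 0 is spanned by the first $2^h$ of them. For $1\le s\le j-h$, block $s$ is spanned by the next $d_s=2^{h+s-1}$, and its eigenvalues are at most $1/d_s$. Identify block $s$ with $Y_s\otimes Q$, where $Q$ has $h$ qubits, and embed every $Y_s$ in one register $Y$ of $j-h$ qubits. The $B$ part of $\phi$ lies in the support of $\sigma$, so $\phi=\sum_s\phi_s$ with $\phi_s$ in block $s$.

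Given a Clifford unitary $U_s$ on each block, the encoding is the isometry that maps a vector $\xi$ of block $s$ to $\ket s_L\ket s_{L'}\otimes U_s\xi$. Let $X_s=\Tr_A\phi_s\phi_s^*$. The encoding of $\phi$ has marginal
\[
\Omega=\sum_s\ket s\bra s\otimes\Tr_QU_sX_sU_s^*\quad\text{on }LRY .
\]

\emph{The protocol.}
\begin{enumerate}
\item Alice sends the numerical parameters and a shortest program for $\sigma$. Bob picks the $U_s$ at random and announces them.
\item Alice coherently computes the block number of $B$ into $L$, using 0 outside the blocks, and sends $L$.
\item Controlled on $L=s$, Bob prepares a maximally entangled state of $Y_s\subseteq Y$ with a copy of it. He sends the copy, which takes $j-h$ qubits.
\item Alice applies a channel, chosen below, with outputs $A$, $L'$ and $Q$. She sends $L'$ and $Q$.
\item Bob inverts the encoding, and outputs a fixed state outside its image.
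\end{enumerate}
Suppose the input is $\hat\phi=\phi/\|\phi\|$. After step 3 the global state is pure, and Alice holds everything except $LRY$. She still holds $B$, whose blocks are orthogonal, so the marginal on $LRY$ is $\Omega'/\|\phi\|^2$, where
\[
\Omega'=\sum_s\ket s\bra s\otimes(X_s)_R\otimes1_{Y_s}/\dim Y_s .
\]
By Uhlmann's theorem she has a channel for step 4 that produces the encoding of $\hat\phi$ with fidelity at least $1-\|\Omega-\Omega'\|_1/\|\phi\|^2$.

\emph{The error.} Block 0 contributes nothing to $\Omega-\Omega'$, because $\dim Y_0=1$. In particular $\Omega=\Omega'$ if $h=j$. Suppose $h<j$, so that $h\ge\lambda/2+g$, and fix $s\ge1$.

Let $P_a$ project onto the span of the vectors $\ket{r,b}$ with $b$ in block $s$ and $x_a\le2^\lambda y_rz_b$. Then $X_s=\sum_ax_aP_a\ket{w_a}\bra{w_a}P_a$. The $P_a$ commute with $\psi_R$, and $P_aP_{a'}=P_a$ whenever $x_a\ge x_{a'}$. On the image of $P_a$ we have $\psi_R^{-1}\le2^\lambda/(x_ad_s)$. Ordering each pair so that $x_a\ge x_{a'}$, and applying Bessel's inequality to the $w_{a'}$, we get
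\begin{align*}
\bigl\|\psi_R^{-1/4}X_s\psi_R^{-1/4}\bigr\|_2^2&=\sum_{a,a'}x_ax_{a'}\bigl|\bra{w_a}P_a\psi_R^{-1/2}P_{a'}\ket{w_{a'}}\bigr|^2\\
&\le2\sum_ax_a^2\,\bigl\|\psi_R^{-1/2}P_aw_a\bigr\|^2\ \le\ 2^{\lambda+1}\|\phi_s\|^2/d_s .
\end{align*}
Since $d_s=2^h\dim Y_s$ and there are at most $n$ blocks with $s\ge1$, Lemma \ref{lmm:dec} gives
\[
\frac{\E\|\Omega-\Omega'\|_1}{\|\phi\|^2}\le\frac{2^{(\lambda+1)/2-h}\sum_{s\ge1}\|\phi_s\|}{\|\phi\|^2}\le2^{-g}\sqrt{2n/\delta}\le\delta^2/25 .
\]
So the protocol is a channel that moves $\hat\phi$ by at most $\delta/5$ in purified distance.

The distance from $\psi$ to $\hat\phi$ is at most $\sqrt\eps$. Hence the same channel moves $\psi$ by at most $2\sqrt\eps+\delta/5$, and the error is at most $4\eps+\delta$. If $R$ is trivial, Alice first replaces $\psi$ by $\hat\phi$, and the error is at most $(\sqrt\eps+\delta/5)^2\le\eps+\delta$.

\emph{The budget.} Bob can send $e'=e-(j-h)\ge0$ more qubits, and he uses them to create ebits. Put $q'=q+g+1$. Then
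\[
h\le q'+e',\qquad i+h\le c+q'+e',\qquad i+2h\le c+2q' .
\]
The first two follow from the first two inequalities of \eqref{eq:fit}. The third follows from the last inequality of \eqref{eq:fit} if $h\le\lceil\lambda/2\rceil+g$. Otherwise $h=j-e$ and $e'=0$, and it is the sum of the first two.

If $h\ge q'$, Alice teleports $h-q'\le e'$ of her $h$ qubits, and sends $i+2(h-q')\le c$ bits in all. If $h<q'$, superdense coding lets her spare qubits carry $q'-h+\min\{q'-h,e'\}\ge i-c$ bits. The numerical parameters and the registers $L,L'$ take $O(\log((n+c+q+e)/\delta))$ more qubits.
\end{proof}

\section{Quantum Data Compression}\label{sec:comp}

In the three corollaries, the parameters and $\Delta$ are as in Theorem \ref{thr:code}. A quantum source with density matrix $\rho$ is sent faithfully by sending the $B$ part of a purification $\psi$ of $\rho$. The first corollary is Schumacher's theorem for an individual source.

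\begin{cor}
If $\psi$ can be sent at cost $(c,q,0)$ with error $\eps$, then there is an elementary projection $P$ with
\[
\Tr\psi_BP\ge1-\eps-\delta,\qquad\log\rank P\le q,\qquad\K(P)+\log\rank P\le c+q+\Delta .
\]
Any such $P$ gives a protocol with one message, cost $(c+O(\Delta),q,0)$ and error $2(\eps+\delta)$.
\end{cor}

\begin{proof}
Let $P$ project onto the support of the model from Theorem \ref{thr:code}(a). Conversely, Alice measures $\{P,1-P\}$ and sends a program for $P$ together with the projected system, using her spare qubits as bits. The fidelity is at least $(\Tr\psi_BP)^2$.
\end{proof}

The theorem also has a form without Kolmogorov complexity, for the worst case over an arbitrary set of states. A \emph{codebook} is a finite set of models with integer lengths $\ell(\sigma)$ such that $\sum_\sigma2^{-\ell(\sigma)}\le1$. It fits a set $\mathcal S$ if each $\psi\in\mathcal S$ satisfies \eqref{eq:fit} for one of its models, with $\ell$ in place of $\K$.

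\begin{cor}
If one receiver, of any complexity, can be sent every $\psi\in\mathcal S$ at cost $(c,q,e)$ with error $\eps$, then some codebook fits $\mathcal S$ at $(c+\Delta,q,e)$ with error $\eps+\delta$. A codebook that fits $\mathcal S$ at $(c,q,e)$ with error $\eps$ gives one receiver for all of $\mathcal S$, with the cost and error of Theorem \ref{thr:code}(b). The constant in $\Delta$ is absolute.
\end{cor}

\begin{proof}
Relativize part (a) to Bob's program, let $\ell$ be the relativized complexity, and keep the models with $\ell\le c+q+e+\Delta$. Relativize part (b) to the codebook, given which $\sigma$ has complexity at most $\ell(\sigma)+O(1)$.
\end{proof}

From now on $R$ and $A$ are trivial, so $\psi$ is an $n$ qubit pure state to be prepared on Bob's side.

\begin{dff}[Structure Function]
$\Str^\eps_j(\psi)$ is the minimum of $\K(P)+\log\rank P$ over elementary projections $P$ with $\rank P\le2^j$ and $\bra\psi P\ket\psi\ge1-\eps$.
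\end{dff}

\begin{cor}\label{cor:pure}
If $\psi$ can be sent at cost $(c,q,e)$ with error $\eps$, then
\[
\Str^{\eps+\delta}_{q+e}(\psi)\le c+q+\min\{q,e\}+\Delta .
\]
If $\Str^\eps_{q+e}(\psi)\le c+q+\min\{q,e\}$, then $\psi$ can be sent at cost $(c,q+\Delta,e)$ with error $\eps+\delta$.
\end{cor}

\begin{proof}
Here $x_a=y_r=1$. Take $\sigma$ from Theorem \ref{thr:code}(a), let $\lambda=\Len^{\eps+\delta}(\psi|\sigma)$, and put $P=[\sigma\ge2^{-\lambda}]$. Then $\rank P\le\min\{\rank\sigma,2^\lambda\}$, which gives the first claim. For the second, apply Theorem \ref{thr:code}(b) to $\sigma=P/\rank P$, for which $\Len^\eps(\psi|\sigma)\le\lceil\log\rank P\rceil$.
\end{proof}

Remote state preparation replaces a qubit known to the sender by a bit and an ebit \cite{BHLSW05}. It was noted in \cite[Section III]{AH03} that no way was known to convert protocols in the opposite direction. Corollary \ref{cor:pure} does so for individual pure states. If $\psi$ can be prepared with $c$ bits and $e\le c$ ebits, even with feedback, then $\Str^{\eps+\delta}_e(\psi)\le c+\Delta$. Alice can then send a program for $P$ and the state $P\psi/\|P\psi\|$. This is one message of $c-e+O(\Delta)$ bits and $e$ qubits, with no entanglement and error $\eps+\delta$.

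\subsection{The Possible Trade-offs}

The function $j\mapsto\Str_j^\eps(\psi)$ is nonincreasing, and its value at $j=n$ is at most $n+O(\log n)$. The trade-off curves of memoryless ensembles are convex \cite{HJW02}. Individual states obey no such law, even when they are non-exotic.

\begin{thr}\label{thr:shape}
Let $s_0\ge s_1\ge\dots\ge s_n=n\ge2$ be integers, and put $s_j=n$ for $j>n$. Relativized to this sequence, there are an integer $\Delta=O(\log s_0)$ and an elementary $n$ qubit state $\psi$ with $\I(\psi;\ch)=O(1)$ such that, for all $j\ge0$,
\[
\Str^0_{j+\Delta}(\psi)\le s_j+\Delta\qquad\text{and}\qquad\Str_j^{1-1/n}(\psi)\ge s_{j+\Delta}-\Delta .
\]
\end{thr}

So the same curve is obtained at every fidelity from $1/n$ to 1. The state will be a leaf in a tree of nested subspaces. The next lemma supplies one level of the tree. Its conclusion has constant exactly 1, so no multiplicative loss builds up over the levels.

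\begin{lmm}\label{lmm:frame}
There is an integer $C>1$ with the following property. Let $\delta\in(0,1/2]$ be rational, let $\Lambda=\delta^{-C}$, and let $N,d,M$ be positive integers with $N\ge\Lambda(d+\log M)$. One can compute elementary isometries $U_1,\dots,U_M:\CC^d\to\CC^N$ such that every test $X$ with $\Tr X\le N/\Lambda$ satisfies
\[
\sum_{m=1}^M\Tr(U_m^*XU_m-\delta)_+\le\Tr X .
\]
\end{lmm}

\begin{proof}
By Tarski's theorem it is enough to prove existence. Let $\eta=\delta/32$ and $S_0=\lfloor\eta^2N\rfloor$. A \emph{selection} is a list of pairs $(m_1,v_1),\dots,(m_S,v_S)$, with $1\le S\le S_0$, in which the $v_s\in\CC^d$ are unit vectors and those with equal $m_s$ are orthogonal. For an $N\times S$ matrix $Y$, let $\mathrm{dist}(Y)$ be its Frobenius distance from the set of isometries.

Let $G_1,\dots,G_M$ be $N\times d$ matrices of independent complex Gaussians of variance $1/N$. For a fixed selection, the matrix $Y'$ with columns $G_{m_s}v_s$ again has independent Gaussian entries. Comparing singular values,
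\[
\E\,\mathrm{dist}(Y')^2\le\E\|Y'^*Y'-1\|_2^2=S^2/N\le\eta^2S .
\]
The function $\mathrm{dist}$ is 1-Lipschitz. By Gaussian concentration, $\mathrm{dist}(Y')\le2\eta\sqrt S$ except with probability $e^{-\eta^2NS}$.

Partition the unit sphere of $\CC^d$ into at most $(5/\eta)^{2d}$ cells of diameter at most $\eta$. For every list of indices and cells that contains a selection, fix one representative selection. For large $C$,
\[
\sum_{S\ge1}\bigl(M(5/\eta)^{2d}e^{-\eta^2N}\bigr)^S<1 .
\]
So we can fix the $G_m$ such that $\mathrm{dist}(Y')\le2\eta\sqrt S$ for all representatives.

The case $S=1$ gives $\|G_m\|\le(1+2\eta)/(1-\eta)\le2$, and then $|\,\|G_mv\|-1|\le4\eta$ for all unit $v$. Let $U_m$ be the isometry in the polar decomposition of $G_m$, so $\|U_m-G_m\|\le4\eta$. For any selection, each column $U_{m_s}v_s$ is within $6\eta$ of the corresponding column of $Y'$ for its representative. The matrix $Y$ with these columns therefore has $\|Y-Z\|_2\le8\eta\sqrt S$ for some isometry $Z$. Hence for every test $X$,
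\begin{equation}\label{eq:frame}
\Tr Y^*XY\le\Tr Z^*XZ+16\eta S\le\Tr X+\delta S/2 .
\end{equation}

Now let $\Tr X\le N/\Lambda$, and list orthonormal eigenvectors of each $U_m^*XU_m$ with eigenvalue above $\delta$. If the list had $S_0$ or more entries, applying \eqref{eq:frame} to $S_0$ of them would give $\Tr X>\delta S_0/2$, which is false for large $C$. So the list is empty or is a selection, and \eqref{eq:frame} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:shape}]
Let $\delta=1/(n(n+1))$, $\Lambda=\delta^{-C}$ and $g=\lceil\log(\Lambda(1+s_0))\rceil=O(\log s_0)$. If $n<g$, the state $\ket{0^n}$ works. Otherwise choose $n=j_0>j_1>\dots>j_r=0$ with gaps between $g$ and $2g$.

Build a tree with $2^{s_{j_l}-j_l}$ nodes on level $l$, in which all nodes of a level have the same number of children. This is possible because the exponents start at 0 and increase with $l$. Label the edges from a node on level $l$ by the isometries of Lemma \ref{lmm:frame}, with $N=2^{j_l}$ and $d=2^{j_{l+1}}$. The lemma applies because $\log M\le s_0$. Composing along paths gives each node $v$ on level $l$ an isometry $U_v:\CC^{2^{j_l}}\to\CC^{2^n}$. Each of the $2^{s_0}$ leaves is an elementary state.

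Every leaf lies in the image of $P=U_vU_v^*$ for its ancestor $v$ on level $l$, and $\K(P)+\log\rank P\le s_{j_l}+O(\log n)$. Choosing $j\le j_l\le j+2g$, or the root if $j>n$, proves the upper bound for all leaves.

For the lower bound, fix $j\le n$ and a projection $P$ of rank at most $2^j$. For $v$ on level $l$, put
\[
X_v=(U_v^*PU_v-l\delta)_+ ,
\]
and call $v$ \emph{heavy} if $\Tr X_v>2^{j_l}/\Lambda$. If $w$ is the child of $v$ along the edge $U_m$, then $U_w^*PU_w-(l+1)\delta\le U_m^*X_vU_m-\delta$. The function $\Tr(\cdot)_+$ is monotone. So by Lemma \ref{lmm:frame}, if $v$ is not heavy, the values $\Tr X_w$ of its children sum to at most $\Tr X_v$. It follows that the set $\mathcal V$ of heavy nodes with no heavy proper ancestor satisfies
\[
\sum_{v\in\mathcal V}\Tr X_v\le\rank P .
\]

A leaf $\psi$ with $\bra\psi P\ket\psi\ge1/n$ has $\Tr X_\psi\ge1/n-n\delta=\delta>1/\Lambda$. So it is heavy, and it lies at or below a node of $\mathcal V$. A node $v\in\mathcal V$ on level $l$ has $2^{j_l}<\Lambda\Tr X_v\le2^{j+g}$. The fraction of leaves at or below it is therefore $2^{j_l-s_{j_l}}\le\Lambda\,2^{-s_{j+g}}\Tr X_v$. Hence the fraction of leaves with $\bra\psi P\ket\psi\ge1/n$ is at most
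\[
\Lambda\,2^{-s_{j+g}}\rank P .
\]

Sum this over $j\le n$ and over all elementary $P$ of rank at most $2^j$ with
\[
\K(P)+\log\rank P<s_{j+g}-\log(2(n+1)\Lambda).
\]
By Kraft's inequality the total is at most $1/2$. So at least half of the leaves satisfy the lower bound for all $j\le n$, and hence for all $j$.

Finally, index the leaves by the strings $y$ of length $s_0$. Fewer than a quarter of these have $\K(y|\ch)<s_0-2$, and all have $\K(y)\le s_0+O(1)$. So some leaf satisfies the lower bound and has $\I(y;\ch)=O(1)$. Its state $\psi$ is computable from $y$, so $\I(\psi;\ch)=O(1)$.
\end{proof}

\end{document}
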